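# The Worst-Case False Discovery Rate Behind a Markov Random Field of Test Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nguyen, McLachlan, Cherbuin and Janke control the false discovery rate (FDR) in brain images by fitting an autologistic Markov random field to the voxelwise test decisions, rather than to the unobserved hypotheses. We ask how many discoveries can be false when the law of this field is all that is known. We assume that the field is stationary and attractive on the infinite lattice, that null voxels share an unknown false positive probability, and that other voxels are flagged with higher probability. Under independent noise, a flagged voxel is null with conditional probability at most $e^{-b\eta}$, where $b$ is the interaction parameter and $\eta$ is the proportion of flagged neighbors. A single model of the truth attains this bound at every voxel. Under noise of finite but unspecified range, the worst-case marginal FDR of the flagged voxels is exactly the odds of a flag in the lower phase of the field, divided by the observed odds. It equals one in the absence of a phase transition, and $\{(1-m)/(1+m)\}^2$ in the upper phase, where $m$ is the spontaneous magnetization. The proof uses convex localization to write the Ising model as a mixture of finitely dependent fields with controlled marginals.

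**Index Terms**—False discovery rate, Markov random field, Empirical null, Partial identification, Phase transition

## I. INTRODUCTION

A voxelwise imaging study produces a map of test decisions, and clustered discoveries on that map are usually trusted more than isolated ones. The standard measure of trust is the false discovery rate (FDR) of [1], the expected proportion of rejected hypotheses that are true nulls.

The MRF-FDR method of Nguyen et al. [2] exploits clustering in two stages. A normal mixture with an empirical null [3] flags the voxels that appear non-null. A Markov random field (MRF) is then fitted to the flags and used to discard spatially incoherent discoveries. The FDR estimate comes from the mixture, and it is assumed that the spatial filter does not make this estimate optimistic.

An empirical null is hard to learn when effects are widespread. Even for independent statistics with a normal null, imitating the oracle procedure requires sparse effects [4], whereas the aging study in [2] estimates that only 31% of voxels are null. This raises a question about the second stage: *what does the MRF of decisions say about the FDR by itself, with no model for the null?*

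Other Markov approaches to multiple testing place the model on the hypotheses (e.g. [5]–[7]). For hidden Markov chains, this even permits nonparametric estimation of the component densities [8]. In [2] the Markov law is imposed on observable quantities, and many different truths can produce it. Our question is therefore an extremal problem over all of them.

The closest earlier work concerns the removal of independent noise from a random field. Hajek and Berger [9] showed, under mild conditions, that a binary MRF is another field corrupted by some positive amount of such noise, and Newman [10] improved their estimate of the amount. One-sided noise is studied in [11], and the product measures dominated by the Ising phases are determined in [12]. Minimax denoising over all memoryless channels compatible with an observed law is treated in [13]. These results do not cover dependent noise, which is the usual case in imaging. To our knowledge, the worst-case FDR behind an MRF has not been determined for either kind of noise.

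We solve the problem exactly for independent noise (Theorem 2) and for noise of unspecified finite range (Theorem 3), and we bound it at each fixed range (Theorem 1). Theorem 3 is the main result. It shows that clustering certifies something against all finite-range noise precisely when the observed field lies above its lower phase, and it gives the value of the certificate.

Several of our tools are borrowed. The upper bound is a conditional form of the mixture proportion inequality (cf. [14]). The auxiliary bonds are those of Edwards and Sokal [15]. Monotone dynamics run from the past are used as in [16], where a phase transition is shown to obstruct finitary coding. The extreme point argument in Lemma 7 is that of Fradelizi and Guédon [17].

## II. MODEL

### A. Spatial Model

Voxels are points of $\mathbb Z^3$, with the maximum distance $\|i-j\|$ and boxes $B_r(i)=\{j:\|i-j\|\le r\}$. Fix $d\ge1$, and write $i\sim j$ if $0<\|i-j\|\le d$. Each voxel has $\Delta=(2d+1)^3-1$ neighbors. Let $T_i=1$ if voxel $i$ is flagged and $T_i=0$ otherwise, and let $\eta_i=\Delta^{-1}\sum_{j\sim i}T_j$. The model of [2] is

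$$\mathbb P(T_i=1\mid T_j,\ j\ne i)=\frac{\exp(a+b\eta_i)}{1+\exp(a+b\eta_i)}.\tag{1}$$

Throughout, $a\in\mathbb R$, $b>0$, and $T$ has a stationary law $\mu$ satisfying (1). We write $J=b/\Delta$, $p=\mathbb P(T_0=1)$ and $\operatorname{odds}(x)=x/(1-x)$.

Equation (1) is a ferromagnetic Ising model, and we use the following standard facts.

* Conditional laws on finite sets increase stochastically with the boundary values. All-zero and all-one boundaries give stationary ergodic limits $\mu^-$ and $\mu^+$, the lower and upper phases [18]. We denote their densities by $p_-\le p_+$.
* If $a\ne-b/2$, then $\mu^-=\mu^+$ [19]. If $a=-b/2$, then $p_\pm=(1\pm m)/2$, where the spontaneous magnetization $m$ is positive for $b$ above a finite critical value.
* Every stationary $\mu$ is a mixture of $\mu^-$ and $\mu^+$ [20].

Let $p_r$ be the probability that $T_0=1$ under the all-zero boundary condition outside $B_r(0)$. Then $p_0=e^a/(1+e^a)$ and $p_r\uparrow p_-$.

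### B. Explanations

We identify a state of nature with the sampling law $Q$ that it gives to the decisions. Call $Q$ *$r$-dependent* if the decisions on any two sets at distance greater than $r$ are independent under $Q$.

**Definition.** An *explanation* of $\mu$, of range $r$ and size $\epsilon\in[0,1)$, is a random law $Q$ with a shift-invariant distribution, such that

1. $\mathbb EQ=\mu$;
2. $Q$ is almost surely $r$-dependent;
3. $\theta_i=Q(T_i=1)\ge\epsilon$ for all $i$, almost surely.

Given $Q$, the decisions are drawn from $Q$. Voxel $i$ is null ($H_i=0$) if $\theta_i=\epsilon$, and non-null ($H_i=1$) otherwise.

Thus $\epsilon$ is the unknown false positive probability, and $\theta_i$ is the power at a non-null voxel. Only the noise has bounded range. The true effects may have any sizes and any stationary dependence. In particular, the definition covers stationary two-component models whose z-scores are $r$-dependent given the hypotheses and whose flags have power exceeding their size.

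### C. Worst-Case FDR

The marginal FDR is the expected number of false discoveries divided by the expected number of discoveries. For the flagged voxels of any finite region, it equals $\mathbb P(H_0=0\mid T_0=1)$. When $\mu=\mu^\pm$, the ergodic theorem shows that this is also the limit of the FDR over growing cubes. We define

$$\Gamma_r(\mu)=\sup\,\mathbb P(H_0=0\mid T_0=1),$$

where the supremum is over explanations of range $r$ and any size. It is nondecreasing in $r$. All proofs are in Appendix A.

## III. NOISE OF KNOWN RANGE

### A. Upper Bounds

Let $\eta_i^r=\Delta^{-1}\sum_{j:\,r<\|i-j\|\le d}T_j$, which counts only the neighbors beyond the range of the noise.

**Theorem 1.** *Every explanation of range $r$ has size $\epsilon\le p_r$, and satisfies*

$$\mathbb P\big(H_i=0\mid T_i=1,\ (T_j)_{j\notin B_r(i)}\big)\le\exp(-b\eta_i^r).\tag{2}$$

*Furthermore, $\Gamma_r(\mu)\le\operatorname{odds}(p_r)/\operatorname{odds}(p)$.*

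For independent noise, these bounds are attained simultaneously.

**Theorem 2.** *There is an explanation of range $0$ and size $p_0$ in which $\mathbb P(H_i=0\mid T)=\exp(-b\eta_i)$ at every flagged voxel. Furthermore, $\Gamma_0(\mu)=e^a(1-p)/p$.*

### B. Rejection Rule

Let $\mathcal R$ be a set of flagged voxels in a finite region, chosen as any function of $T$. By Theorems 1 and 2, its largest FDR under independent noise is exactly

$$\mathbb E\left[\frac{\sum_{i\in\mathcal R}\exp(-b\eta_i)}{\max(|\mathcal R|,1)}\right].\tag{3}$$

Given $b$, one may therefore reject flagged voxels in decreasing order of $\eta_i$ for as long as the mean of $\exp(-b\eta_i)$ stays at most $\alpha$. No such set with more rejections has conditional FDR, given $T$, at most $\alpha$ under every explanation of range $0$.

Expression (3) also calibrates the filter of [2], which retains a flag when $\{1+\exp(a+b\eta_i)\}^{-1}\le c_2$. Under independent noise, the retained flags have FDR at most $e^a\operatorname{odds}(c_2)$. This requires neither a fitted null density nor an additional coherency assumption.

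## IV. NOISE OF UNKNOWN RANGE

### A. The Exact Worst Case

**Theorem 3.** *For every $a\in\mathbb R$, $b>0$, $d\ge1$, and every stationary law $\mu$ satisfying (1),*

$$\lim_{r\to\infty}\Gamma_r(\mu)=\frac{p_-(1-p)}{p(1-p_-)}.\tag{4}$$

*The limit equals one if and only if $\mu=\mu^-$. If $\mu=\mu^+\ne\mu^-$, it equals $\{(1-m)/(1+m)\}^2$.*

The lower phase thus acts as the least favorable null, even when the data come from the upper phase. The upper phase contains rare, arbitrarily large regions that resemble the lower one. Noise of bounded range must keep producing false positives inside those regions, and this limits its size.

### B. Theoretical Justification

Theorem 1 gives the upper bound in (4). The lower bound requires one construction for each phase.

**Theorem 4.** *For every $0<\epsilon<p_-$, the law $\mu^-$ has an explanation of finite range and size $\epsilon$ with*

$$\mathbb P(H_0=1)\le\frac{p_--\epsilon}{p_0(1-\epsilon)}.$$

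So the lower phase, however strongly clustered, is reproduced exactly by a model in which almost every voxel is null. In that phase, every stationary rule based on $T$ that rejects with positive probability has worst-case marginal FDR tending to one as $r\to\infty$.

**Theorem 5.** *Suppose that $\mu^+\ne\mu^-$. For every $0<\epsilon<p_-$ and $\delta>0$, the law $\mu^+$ has an explanation of finite range and size $\epsilon$ with*

$$\mathbb P(H_0=0)\ge\frac{1-p_+}{1-\epsilon}-\delta.$$

Theorem 5 is the difficult part. The random-cluster representation suggests treating the infinite cluster as signal and the values of the finite clusters as noise. However, finite clusters have unbounded diameter. Conditioning on the values of the large ones restores finite range, but it gives $\theta_i=0$ on those with value zero.

We must therefore condition on nearly all of the cluster structure while keeping *every* marginal at least $\epsilon$. Lemma 7 achieves this by leaving at most one dimension of randomness for each binding constraint. The argument needs no rate of decay for cluster sizes, so it applies throughout the coexistence region.

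## V. EXAMPLES

Let $b=6$. With $d=1$ and independent noise, the bound (2) falls below $0.1$ when at least 10 of the 26 neighbors are flagged, and by Theorem 2 no smaller count suffices. With $d=2$ and noise of range one, it suffices that 48 of the 98 outer neighbors are flagged.

The proofs apply equally to the four-neighbor square lattice. There, for $a=-b/2$, Yang's formula [21] gives $m=\{1-\sinh^{-4}(b/8)\}^{1/8}$ when $b>8\log(1+\sqrt2)\approx7.05$, and $m=0$ otherwise. For $\mu=\mu^+$ we obtain the following values.

| $b$ | $p$ | $\Gamma_0$ | $\lim_r\Gamma_r$ |
|---|---|---|---|
| 7 | 0.500 | 0.030 | 1 |
| 8 | 0.956 | 0.00085 | 0.0022 |

Both fields certify a small FDR under independent noise. Only the second still does so when the range of the noise is unknown.

## VI. CONCLUSION

An attractive autologistic field of decisions carries its own FDR guarantee. Under independent noise, the sharp local bound is $e^{-b\eta}$. Under noise of unknown finite range, the sharp marginal bound is the odds ratio (4), which is informative only in the presence of a phase transition. Away from coexistence, any guarantee drawn from the decisions alone needs further information about the noise, such as a bound on its range.

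These are statements about an exactly specified law on the infinite lattice, and they do not account for estimation error. The extremal explanations may use unequal effect sizes, power one, and non-Gaussian dependence, so narrower models may allow smaller bounds. We have not determined $\Gamma_r$ for $0<r<\infty$, or the worst case for filtered rules in the upper phase under dependent noise.

## APPENDIX A
## PROOF OF THEOREMS

To construct an explanation, we generate $T\sim\mu$ in a shift-invariant way and take $Q$ to be its conditional law given some auxiliary variables.

### Proof of Theorem 1

Take $i=0$. Let $\mathcal O$ be generated by the decisions outside $B_r(0)$, and let $\pi=\mathbb P(T_0=1\mid\mathcal O)$. By $r$-dependence, $\mathbb P(T_0=1\mid Q,\mathcal O)=\theta_0$, so $\pi\ge\epsilon$. With positive probability, $T$ vanishes on $B_{r+d}(0)\setminus B_r(0)$, and then $\pi=p_r$. Hence $\epsilon\le p_r$.

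Let $h=\mathbb P(H_0=0\mid\mathcal O)$. Since $1-\pi\ge(1-\epsilon)h$,

$$\mathbb P(H_0=0,T_0=1\mid\mathcal O)=\epsilon h\le\operatorname{odds}(p_r)(1-\pi).$$

Taking expectations gives the bound on $\Gamma_r$. Dividing by $\pi$ instead bounds the left side of (2) by $\operatorname{odds}(p_r)/\operatorname{odds}(\pi)$. From (1),

$$\operatorname{odds}(\pi)=e^{a+b\eta_0^r}\ \mathbb E\Big[\exp\Big(J\sum_{j\sim0,\ j\in B_r(0)}T_j\Big)\ \Big|\ T_0=0,\mathcal O\Big].$$

The expectation is smallest under the all-zero boundary condition. Thus $\operatorname{odds}(\pi)\ge e^{b\eta_0^r}\operatorname{odds}(p_r)$, which proves (2). ∎

### The Cover Step

Given a configuration $t$, draw independent bits $A_{ij}\sim\mathrm{Ber}(1-e^{-J})$ for neighboring pairs, and $N_i\sim\mathrm{Ber}(p_0)$ for voxels. Call a pair *open* if $A_{ij}t_it_j=1$, and let $W_i$ indicate that $i$ belongs to an open pair. The *cover step* replaces each $t_i$ by $\max(W_i,N_i)$.

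For fixed bits, the step is increasing in $t$. It is a one-sided version of the construction in [15], similar to the isolated-vertex dynamics of [22].

**Lemma 6.** *(a) Suppose that $t$ satisfies (1). Given the open pairs, $t_i=1$ wherever $W_i=1$, and the other $t_i$ are independent $\mathrm{Ber}(p_0)$. In particular, the cover step preserves the law of $t$.*

*(b) The law after $k$ steps from the all-zero configuration converges weakly to $\mu^-$.*

*Proof:* (a) We have $e^{Jt_it_j}=1+(e^J-1)t_it_j$. The two terms, divided by their sum, are the probabilities that the pair is closed and open. Fix a finite set $\Lambda$, and condition on $t$ outside $\Lambda$ and on the states of the pairs that do not meet $\Lambda$. The joint weight of $t_\Lambda$ and the set $O$ of open pairs meeting $\Lambda$ is proportional to

$$\prod_{i\in\Lambda}e^{at_i}\prod_{ij\in O}(e^J-1)t_it_j.$$

For fixed $O$, this is the stated product law.

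(b) By monotonicity and (a), the law after $k$ steps is stochastically below $\mu^-$. It is above the law of the same chain with all voxels outside $\Lambda$ held at zero. That finite chain has positive transition probabilities, and by the calculation in (a) it converges to the MRF on $\Lambda$ with zero boundary values. Letting $k\to\infty$ and then $\Lambda\uparrow\mathbb Z^3$ gives convergence for increasing local functions, which span all local functions. ∎

### Proof of Theorem 2

Apply Lemma 6(a) with $t=T$, and let $Q$ be the law of $T$ given the open pairs. This is an explanation of range $0$ and size $p_0$, with $H=W$. Given $T$, a flagged voxel has $\Delta\eta_i$ flagged neighbors, so it lies in no open pair with probability $e^{-J\Delta\eta_i}=e^{-b\eta_i}$.

Also, $1-p=(1-p_0)\mathbb P(H_0=0)$. Hence $\mathbb P(H_0=0\mid T_0=1)=e^a(1-p)/p$, which matches Theorem 1. ∎

### Proof of Theorem 3

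Theorem 1 and $p_r\le p_-$ give the upper bound. For the lower bound, write $\mu=w\mu^++(1-w)\mu^-$, with $w=0$ if the phases coincide. Mix the explanations of Theorems 4 and 5, using a common size $\epsilon<p_-$. The result is an explanation of $\mu$ of finite range.

As $\delta\downarrow0$ and $\epsilon\uparrow p_-$, the resulting lower bound on $\mathbb P(H_0=0)$ tends to

$$w\,\frac{1-p_+}{1-p_-}+1-w=\frac{1-p}{1-p_-}.$$

Since $\mathbb P(H_0=0\mid T_0=1)=\epsilon\,\mathbb P(H_0=0)/p$, equation (4) follows. The remaining claims follow from $p=wp_++(1-w)p_-$ and, at coexistence, $p_\pm=(1\pm m)/2$ with $m>0$. ∎

### Proof of Theorem 4

By Lemma 6(b), choose $k\ge1$ such that $k$ steps from the all-zero configuration give density at least $\epsilon$. Obtain $T\sim\mu^-$ by applying $k$ steps to $S^0\sim\mu^-$. By monotonicity,

$$\rho_i=\frac{\mathbb P(T_i=1\mid S^0)-\epsilon}{1-\epsilon}\ge0,\qquad\text{and}\qquad\mathbb E\rho_i=\frac{p_--\epsilon}{1-\epsilon}.$$

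The bit $N_i$ of the last step affects only $T_i$. If $\rho_i\le p_0$, generate it as $\max(N_i',N_i'')$, where the two bits have means $\rho_i$ and $(p_0-\rho_i)/(1-\rho_i)$. Otherwise, set $N_i'=0$ and $N_i''=N_i$. All these bits are independent given $S^0$.

Let $Q$ be the law of $T$ given $(S^0,N')$. Each $T_i$ is then a function of independent bits in $B_{kd}(i)$, so $Q$ is $2kd$-dependent. There are three cases.

* If $\rho_i\le p_0$ and $N_i'=0$, then $1-\theta_i=\mathbb P(T_i=0\mid S^0)/(1-\rho_i)=1-\epsilon$.
* If $N_i'=1$, then $\theta_i=1$.
* If $\rho_i>p_0$, then $\theta_i=\mathbb P(T_i=1\mid S^0)>\epsilon$.

Thus $Q$ is an explanation of size $\epsilon$, and

$$\mathbb P(H_0=1)=\mathbb E\big[\rho_0I\{\rho_0\le p_0\}\big]+\mathbb P(\rho_0>p_0)\le\mathbb E\rho_0/p_0.\qquad∎$$

### A Localization Lemma

Let $\varphi$ be the standard normal law conditioned on $[-1,1]$.

**Lemma 7.** *Let $g_1,\dots,g_N$ be continuous on $[-1,1]^n$, with $\int g_i\,d\varphi^{\otimes n}\ge c$ for all $i$. There is a random probability measure $\nu$ with $\mathbb E\nu=\varphi^{\otimes n}$ such that, almost surely, $\int g_i\,d\nu\ge c$ for all $i$ and*

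$$\sum_{u=1}^n\operatorname{var}_\nu(x_u)\le\#\Big\{i:\int g_i\,d\nu=c\Big\}.$$

*Proof:* Let $\mathcal K$ consist of the probability measures $\nu$ on $[-1,1]^n$ that satisfy the constraints and for which $e^{|x|^2/2}\nu(dx)$ is log-concave, where $|x|$ is the Euclidean norm. Log-concave measures are those with a log-concave density on the affine hull of their support, point masses included, and they are closed under weak limits [23]. Hence $\mathcal K$ is compact, and it contains $\varphi^{\otimes n}$.

By Choquet's theorem, $\varphi^{\otimes n}$ is a mixture of extreme points of the closed convex hull of $\mathcal K$. By Milman's theorem, these points belong to $\mathcal K$ (see [24] for both). Let $\nu$ be one of them. Let $E$ be the affine hull of its support, and let $t$ be the number of constraints that hold with equality.

Suppose that $\dim E>t$. The affine functions on $E$ form a space of dimension greater than $t+1$. So some nonzero affine $h$ has $\int h\,d\nu=0$, and $\int hg_i\,d\nu=0$ for those $t$ constraints. Positive affine functions are log-concave, so after scaling $h$ down, both $(1+h)\nu$ and $(1-h)\nu$ belong to $\mathcal K$. They are distinct and average to $\nu$, which is a contradiction. Hence $\dim E\le t$.

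On $E$, the density of $\nu$ is $e^{-|x|^2/2}$ times a log-concave function. By the Brascamp–Lieb inequality [25], such a law has variance at most one in every unit direction. Its total variance is therefore at most $\dim E$. ∎

### Proof of Theorem 5

Here $a=-b/2$ and $p_-=(1-m)/2<1/2$. We use the infinite-volume Edwards–Sokal coupling [15], [18], [26], in the following form. Draw $S\sim\mu^\pm$, and bond neighbors with equal values independently with probability $1-e^{-J/2}$. Given the bonds, the finite clusters carry independent fair values, while infinite clusters have value $1$ under $\mu^+$ and $0$ under $\mu^-$. In both cases, the cluster $C_i$ of voxel $i$ is infinite with probability $m$.

Fix $c$ with $\epsilon<c<p_-$.

*Step 1: A local representation with all marginals at least $c$.*

The function $f_\ell(S)=\mathbb P(S_0=0,\ \operatorname{diam}C_0>\ell\mid S)$ is local and decreasing in $S$. Its mean under $\mu^-$ tends to $m<1-2c$ as $\ell\to\infty$. By Lemma 6(b), we may fix $\ell$ and $k$ such that its mean after $k$ cover steps from the all-zero configuration is at most $1-2c$. By monotonicity, the same bound holds from every starting configuration.

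Apply $k$ cover steps to $S^0\sim\mu^+$ to obtain $S$, and draw the bonds of $S$. Let $\beta=(\beta_u)$ collect the independent bits used, including one potential bond for each neighboring pair. Attach the bits of a pair to its lexicographically first voxel. Each voxel then carries the same number $K$ of bits.

Let $R\ge\ell$. For each nonempty set $C$ of diameter at most $R$, draw an independent fair bit $Y_C$. Define

$$S_i^*=\begin{cases}Y_{C_i}&\text{if }\operatorname{diam}C_i\le R,\\ S_i&\text{otherwise.}\end{cases}$$

Then $S^*\sim\mu^+$. The variable $G_i=\mathbb P(S_i^*=1\mid S^0,\beta)$ takes values in $\{0,1/2,1\}$. It depends on $S^0$ and $\beta$ only within distance $R_1=R+(k+1)d$ of $i$, and it vanishes exactly when $S_i=0$ and $\operatorname{diam}C_i>R$. Therefore

$$\mathbb E(G_i\mid S^0)\ge c,\qquad\text{and}\qquad\gamma_R:=\mathbb P(G_0=0)\to0\ \text{ as }R\to\infty.\tag{5}$$

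The limit holds because $\mu^+$ has no infinite cluster of value zero.

*Step 2: Localization.*

Let $\tau>0$. Generate each bit as $\beta_u=I\{U_u\le q_u(X_u)\}$, where the $X_u\sim\varphi$ and the uniform variables $U_u$ are all independent. Take $q_u:[-1,1]\to[0,1]$ to be a steep ramp with

$$\int q_u\,d\varphi=\mathbb E\beta_u,\qquad\int q_u(1-q_u)\,d\varphi\le\tau.$$

There are three types of bit, so the ramps have a common Lipschitz constant $D_\tau$ that does not depend on $R$.

Partition the lattice into cubes of side $L>2R_1$, with an independent uniform offset. The *core* of a cube $\Lambda$ consists of those $i$ with $B_{R_1}(i)\subset\Lambda$. Let $X^\Lambda$ collect the $X_u$ attached to the core. For $i\in\Lambda$, the variable $G_i$ involves no other core, and

$$g_i(x)=\mathbb E(G_i\mid S^0,X^\Lambda=x)$$

is continuous in $x$.

By (5), Lemma 7 applies to $(g_i)_{i\in\Lambda}$. Given $S^0$ and the partition, draw the resulting measures $\nu_\Lambda$ independently, and then draw $X^\Lambda\sim\nu_\Lambda$. Only finitely many patterns of $S^0$ are relevant to a cube, and we use one choice from Lemma 7 for each pattern. The construction is thus shift-invariant. Since each $\nu_\Lambda$ averages to the product law, the law of $(S^0,X,\beta)$ is unchanged.

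Let $\mathcal F$ be generated by the partition, $S^0$ and the $\nu_\Lambda$. Then

$$\mathbb P(S_i^*=1\mid\mathcal F)=\mathbb E(G_i\mid\mathcal F)\ge c\quad\text{for all }i.\tag{6}$$

Equality in (6) forces $\mathbb P(G_i=0\mid\mathcal F)\ge1-2c$, so it has probability at most $\gamma_R/(1-2c)$. At most a fraction $6R_1/L$ of each cube lies outside its core, and $|X_u|\le1$. Averaging the variance bound of Lemma 7 over a cube gives

$$v:=\sum_{u\text{ attached to }0}\mathbb E\operatorname{var}(X_u\mid\mathcal F)\le\frac{\gamma_R}{1-2c}+\frac{6KR_1}{L}.\tag{7}$$

*Step 3: Most small clusters are almost determined by $\mathcal F$.*

Fix an integer $s\ge1$ and $0<\zeta<\epsilon$. Call a set of diameter at most $s$ *known* if, given $\mathcal F$, it is a cluster with probability at least $1-\zeta$. Since $\zeta<1/2$, distinct known sets are disjoint. We claim that $\tau$, $R\ge\max(s,\ell)$ and $L$ can be chosen so that

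$$\mathbb P(0\text{ lies in a known set})\ge\mathbb P(\operatorname{diam}C_0\le s)-\zeta.\tag{8}$$

Let $(X',\beta')$ be a conditionally independent copy of $(X,\beta)$ given $\mathcal F$. The identity

$$x(1-y)+y(1-x)=x(1-x)+y(1-y)+(x-y)^2$$

gives $\mathbb P(\beta_u\ne\beta_u')\le2\tau+2D_\tau^2v$.

Let $\tilde C=C_0$ if $\operatorname{diam}C_0\le s$, and $\tilde C=\emptyset$ otherwise. It is determined by $S^0$ and a fixed set of $n_0$ bits, where $n_0$ depends only on $s$, $k$ and $d$. Its copy $\tilde C'$ therefore satisfies

$$\mathbb P(\tilde C\ne\tilde C')\le n_0(2\tau+2D_\tau^2v).$$

By (5) and (7), this is at most $\zeta^2$ if we take $\tau$ small, then $R$ large, and then $L$ large.

The left side is the mean of one minus the $\mathcal F$-conditional probability of the realized value of $\tilde C$. By Markov's inequality, that conditional probability is at least $1-\zeta$ outside an event of probability at most $\zeta$. This proves (8).

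*Step 4: Making the null marginals exactly $\epsilon$.*

Let $\kappa\in(0,1)$, and assume that

$$(1-\kappa)c\ge\epsilon,\qquad4\zeta\le\kappa p_0.\tag{9}$$

Compute $W$ from $S^*$ as in the cover step, using fresh bits. Give the voxels independent marks $M_i\in\{\text{stay},\text{up},\text{down}\}$, with probabilities $1-\kappa$, $\kappa p_0$ and $\kappa(1-p_0)$. Set $T_i$ equal to $S_i^*$, $1$ or $W_i$, respectively. By Lemma 6(a), $T\sim\mu^+$.

Let $\underline T_i\le T_i$ be defined in the same way, with $0$ in place of $W_i$. By (6) and (9),

$$\mathbb E(\underline T_i\mid\mathcal F)\ge(1-\kappa)c\ge\epsilon.\tag{10}$$

Now condition on $\mathcal F$. The vectors $(Y_C,(M_i)_{i\in C})$, for known sets $C$, are independent of each other and of all the other underlying random variables. Denote their laws by $\Pi_C$. The variable $\underline T_i$ involves such a vector only when $i\in C$.

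For a known set $C$, define a second product law $\Pi_C^0$ as follows. First, let $Y_C\sim\mathrm{Ber}(\epsilon-\zeta)$. With this change, the probability that $S_i^*=1$, for $i\in C$, becomes

$$y_i=(\epsilon-\zeta)\,\mathbb P(C_i=C\mid\mathcal F)+\mathbb P(S_i^*=1,\ C_i\ne C\mid\mathcal F)\in[\epsilon-2\zeta,\epsilon].$$

Second, let $M_i$ be up with probability $\rho_i=(\epsilon-y_i)/(1-y_i)\le4\zeta$, and stay otherwise. Under $\Pi_C^0$, we have $T_i=\underline T_i$, with mean $y_i+(1-y_i)\rho_i=\epsilon$.

Put

$$\lambda=\frac{(1-\kappa)^{(s+1)^3}}{2(1-\epsilon+\zeta)}<1.$$

An outcome with $j$ up marks and no down marks has $\Pi_C^0$-probability at most $(1-\epsilon+\zeta)(\kappa p_0)^j$, by (9). Its $\Pi_C$-probability is at least $\tfrac12(1-\kappa)^{|C|}(\kappa p_0)^j$. Since $|C|\le(s+1)^3$, we have $\lambda\Pi_C^0\le\Pi_C$. Hence

$$\Pi_C=\lambda\Pi_C^0+(1-\lambda)\Pi_C^1$$

for a probability law $\Pi_C^1$. Generate each vector by first drawing an independent label that selects one of these two components. This does not alter the law of $T$. Let $Q$ be the law of $T$ given $\mathcal F$ and all the labels.

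*Step 5: Verification.*

Every voxel falls into one of three cases.

* If $i$ lies in a known set with label $0$, then $\theta_i=\epsilon$.
* If $i$ lies in a known set with label $1$, then the conditional mean of $\underline T_i$ is at least $\epsilon$. Indeed, this mean depends on no other label, it equals $\epsilon$ under label $0$, and its average over the two labels satisfies (10). Hence $\theta_i\ge\epsilon$.
* If $i$ lies in no known set, then the labels do not affect $\underline T_i$, and (10) gives $\theta_i\ge\epsilon$.

Given $\mathcal F$ and the labels, the remaining randomness consists of independent groups: the core vectors $X^\Lambda$, the vectors of known sets, and single variables. Each group is associated with a set of diameter at most $L$, and $T_i$ involves only groups that meet $B_{R_1+d}(i)$. Thus $Q$ is $(L+2R_1+2d)$-dependent. All choices commute with shifts, so $Q$ is an explanation of size $\epsilon$.

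By (8),

$$\mathbb P(H_0=0)\ge\frac{(1-\kappa)^{(s+1)^3}}{2(1-\epsilon+\zeta)}\,\big\{\mathbb P(\operatorname{diam}C_0\le s)-\zeta\big\}.$$

As $s\to\infty$, we have $\mathbb P(\operatorname{diam}C_0\le s)\to1-m=2(1-p_+)$. Choose $s$ large, then $\kappa$ small, and then $\zeta$ small, subject to (9), so that the right side is at least $(1-p_+)/(1-\epsilon)-\delta$. Choosing $\tau$, $R$ and $L$ as in Step 3 completes the proof. ∎
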